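# Shaping the Noise: Optimal Tail Bounds for Data-Free Rounding in Euler Diffusion Samplers with Smooth Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linearized $T$-step diffusion sampler, unbiased rounding is known to beat a persistent deterministic rounding error except with probability $e^{-\Omega(T)}$. We improve this rate by correlating the rounding errors across steps. We consider the deterministic Euler sampler with a smooth schedule and no overflow. The denoiser is Lipschitz, has a quadratic Taylor remainder, and both its output and its sensitivity to rounding have $s$ bounded derivatives. When the final steps are short, the probability of exceeding a fixed distortion drops to $e^{-\Omega(T^{2s+1})}$ in the linearized model. It drops to $e^{-\Omega(T^3)}$ for denoisers that are nonlinear in the latent but affine in the rounding errors. Both rates follow from one dimension-free bound. This bound also covers curvature in the rounding errors, which creates a distortion floor and makes the exponent eventually linear in $T$. A single rounding rule attains it for every $s$. For schedules whose last $s$ steps are comparable, we prove a matching worst-case lower bound for all data-free rounding rules, including those that observe past latents.

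## 1 Introduction

A diffusion model calls the same network many times to generate one image. When that network is quantized, the distortion of the image depends on how the errors of the different calls add up. *De-biasing Diffusion* (hereafter DD) used this observation to recommend stochastic rounding (SR) at inference time. Its main theoretical result (Lemma 1, summarized in its Eq. (7)) gives

$$P\big(\|\delta X_T\|\ge\|\delta\bar X_T\|\big)=O\big(e^{-\bar cT/2\alpha}\big).\tag{1}$$

Here $\delta X_T$ and $\delta\bar X_T$ are the final errors under unbiased and deterministic rounding, $\bar c$ is the correlation between deterministic errors at different steps, and $\alpha$ is the variance penalty of SR. The derivation discards the Taylor remainder of the sampler and takes the network output to be exactly unbiased.

In this work, we ask how small such a probability can be made by changing only the rounding rule. The sampler, the number format and the number of network calls stay the same, and no calibration data is used. We keep both nonlinear effects that DD discards, and in exchange we assume a smooth schedule and denoiser (Assumptions A–C).

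Theorem 1 bounds every tail quantile of the error under time-correlated rounding. For a fixed threshold and short final steps, it replaces the factor $T$ in Eq. (1) by $T^{2s+1}$ in the linearized model, and by $T^3$ when nonlinearity in the latent is restored. Theorem 2 shows, under mild restrictions on the schedule and the confidence level, that every term of the bound is necessary. This includes the terms caused by nonlinearity in the rounding errors.

## 2 Related Works

Independent zero-mean errors accumulate like a random walk. This underlies Eq. (1) and the analysis of SR in time stepping by Croci & Giles (2023). For nonlinear diffusion samplers, Vardanyan & Dalalyan (2026) prove Wasserstein bounds in which independent centered score errors enter with the factor $(\log T)/\sqrt T$. As we show in Sec. 5, independent SR cannot improve on the order of the exponent in Eq. (1).

Error feedback gives first-order accuracy. It appears in optimal control as sum-up rounding (Sager et al., 2012). The closest work of this kind is Soltanalian (2026), who proves $O(1/T)$ rates for low-bit residual computation, with converses for particular fixed targets. These are deterministic guarantees. We instead obtain tail bounds whose constants do not depend on the number of rounded values. With short final steps, the part of our error that is linear in the rounding scale decays as $T^{-s-1/2}$. MoDiff (Gao et al., 2025) also compensates errors between diffusion steps, but it quantizes temporal differences and caches layer outputs, which lies outside our model.

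Our rounding rules are built from classical ideas. High-order noise shaping, including long feedback filters of small $\ell^1$ norm, comes from sigma-delta modulation (Daubechies & DeVore, 2003; Güntürk, 2003). The extra half power gained from white rounding noise is standard in that field. Bodmann et al. (2007) removed boundary terms by smooth termination, which is the role short final steps play here. SR inside a feedback loop was used for weight quantization by Chee et al. (2023) and Zhang & Saab (2023), and our rule for weights uses the partition of Prouhet (1851). Our contribution is the tail bound for the nonlinear sampler and the proof that it is optimal.

## 3 Preliminaries

### 3.1 Network Quantization

A forward pass rounds $N$ scalars, weights or activations, which we call *sites*. At step $t$, site $i$ receives a value $a_{i,t}$ and replaces it by a representable number $q_{i,t}$. With $\delta_i$ a fixed bound on the grid spacing at that site, the normalized error is

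$$\xi_{i,t}=(q_{i,t}-a_{i,t})/\delta_i .$$

The value $a_{i,t}$ may depend on all earlier roundings. We write $\mathrm{SR}(a)$ for the random choice between the two representable neighbors of $a$ that has mean $a$.

Let $F(x,\tau,\xi)\in\mathbb R^d$ be the denoiser output at latent $x$ and time $\tau$ when $\delta_i\xi_i$ is added at each site. The quantized network outputs exactly $F(x,\tau,\xi_t)$. The full-precision network is $f(x,\tau)=F(x,\tau,0)$.

### 3.2 The Diffusion Process

Set $h=1/T$ and $\tau_t=th$, and normalize the step sizes $\Delta_t>0$ so that $\sum_{t<T}\Delta_t=1$. From a common, fixed initial latent, the two processes are

$$X_{t+1}=X_t+\Delta_tf(X_t,\tau_t),\qquad X^q_{t+1}=X^q_t+\Delta_tF(X^q_t,\tau_t,\xi_t),$$

and $\delta X_t=X^q_t-X_t$. We use $\nabla$ for the forward difference in the step index, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Fix integers $T\ge s\ge1$ and reals $L\ge1$, $u>0$ and $\kappa,\lambda\ge0$.

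**Assumption A.** *The schedule satisfies $|\nabla^j\Delta_t|\le Lh^{j+1}$ whenever $0\le j\le s$ and $t+j<T$.*

**Assumption B.** *The function $f$ and a sensitivity $G(x,\tau)\in\mathbb R^{d\times N}$ are $C^s$. Within distance $1$ of each $(X_t,\tau_t)$, their derivatives of orders $0,\dots,s$ are bounded, as multilinear maps, by $L$ and $u$ respectively. Values of $G$ are measured in $\|\cdot\|_F$.*

Write $J_t=\partial_xf(X_t,\tau_t)$ and $G_t=G(X_t,\tau_t)$, and define

$$R_t(y,\xi)=F(X_t+y,\tau_t,\xi)-f(X_t,\tau_t)-J_ty-G_t\xi .$$

**Assumption C.** *There are fixed matrices $B_t$ with $\|B_t\|_F\le u$ such that, for every $\xi$ the rounding can produce, $F$ is $L$-Lipschitz in $x$ and*

$$\|R_t(y,\xi)\|\le\kappa\|B_t\xi\|^2+\lambda\|y\|\big(\|y\|+\|B_t\xi\|\big)\quad\text{for all }y.$$

Assumption A holds whenever the noise level is a fixed smooth function of $t/T$. An example is $\sigma_t=(1-t/T)^\rho$ with $\rho$ a positive integer and $\Delta_t=\sigma_t-\sigma_{t+1}$. This is the polynomial schedule of Karras et al. (2022) with zero terminal noise; they use $\rho=7$.

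In Assumption B, one takes $G=\partial_\xi F(\cdot,\cdot,0)$ for a differentiable network. Then $u$ is the scale of the output noise in a single call.

Assumption C separates two nonlinearities. The parameter $\lambda$ measures the Taylor remainder in the latent. The parameter $\kappa$ measures curvature in the rounding errors, which lets unbiased roundings produce a biased output. The idealization behind Eq. (1) corresponds to $\kappa=\lambda=0$.

## 4 Shaping the Quantization Noise

### 4.1 Stochastic Rounding with Feedback

A random vector $w$ is *$M$-sub-Gaussian* if $\mathbb Ee^{\langle a,w\rangle}\le e^{M^2\|a\|^2/2}$ for all $a$. Let $(Dw)_t=w_t-w_{t-1}$, with $w_{-1}=0$.

**Definition.** The errors $\xi=(\xi_0,\dots,\xi_{T-1})$ are *$(s,M)$-shaped* if $\xi=D^sw$ for an $M$-sub-Gaussian $w\in\mathbb R^{NT}$.

Shaped errors have mean zero, although not conditionally on the past. To produce them, fix $0<\eta\le1$ and expand

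$$H(z)=\exp\big(\eta-\eta(1-z)^{-1/2}\big)=1+\sum_{j\ge1}H_jz^j .$$

At each site, using fresh randomness for every rounding, compute

$$\tilde a_{i,t}=a_{i,t}+\delta_i\sum_{j=1}^tH_je_{i,t-j},\qquad q_{i,t}=\mathrm{SR}(\tilde a_{i,t}),\qquad e_{i,t}=\frac{q_{i,t}-\tilde a_{i,t}}{\delta_i}.\tag{2}$$

**Lemma 1.** *Assume there is no overflow: every number within $3e^\eta\delta_i$ of $a_{i,t}$ lies between representable numbers at most $\delta_i$ apart. Then, for every $s\ge1$, the errors of rule (2) are $(s,M)$-shaped, with $M$ depending only on $s$ and $\eta$. Moreover, $\xi$ is $\frac12e^{\eta/2}$-sub-Gaussian.*

The rule uses no knowledge of $s$, the schedule or the network. The corresponding sub-Gaussian constant for plain SR is $\frac12$, so the loss in this constant can be made arbitrarily small.

### 4.2 The Effect of Shaping on the Diffusion Process

Let $\Delta_*$ be the largest of the last $s$ step sizes. For $\theta\ge1$, put $U=u\sqrt{1+\theta/T}$ and

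$$\mathcal E(\theta)=uT^{-s-1/2}\sqrt\theta+u\Delta_*\sqrt\theta+\kappa U^2+\frac{\min\{\lambda U^2,U\}}{T}.\tag{3}$$

From now on, $C$ and $c$ are positive constants depending only on $s$, $L$ and $M$. In particular, they do not depend on $d$, $N$ or $T$.

**Theorem 1.** *Under Assumptions A–C, if the errors are $(s,M)$-shaped, then for every $\theta\ge1$,*

$$P\big(\|\delta X_T\|>C\,\mathcal E(\theta)\big)\le2e^{-\theta}.$$

*If $w_t=0$ in the last $s$ steps, then $\Delta_*$ may be replaced by $0$.*

To compare with a deterministic quantizer, write its error as $\|\delta\bar X_T\|=\gamma u$ with $\gamma>0$. DD uses its Assumptions 2–4 to keep the analogous ratio away from zero, and $\gamma^2$ plays the role of $\bar c/\alpha$. We leave $\gamma$ as a parameter.

**Corollary 1.** *In the setting of Theorem 1, suppose $\kappa u\le c\gamma$ and $T\ge1/(c\gamma)$. Then*

$$P\big(\|\delta X_T\|\ge\gamma u\big)\le3e^{-c\Gamma},\qquad\Gamma=\min\Big\{\gamma^2T^{2s+1},\ \frac{\gamma^2}{\Delta_*^2},\ \frac{\gamma T}{\kappa u},\ \gamma^2T^3\Big\}.$$

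*The third entry is omitted if $\kappa=0$, and the fourth if $\lambda=0$.*

Suppose $\gamma$ is fixed and the final steps are short, meaning $\Delta_*=O(T^{-s-1/2})$. The polynomial schedule has this property for $\rho\ge s+1$. The exponent, which has order $T$ in Eq. (1), is then as follows.

| Denoiser | Order of $\Gamma$ |
|---|---|
| Linearized ($\kappa=\lambda=0$) | $T^{2s+1}$ |
| Nonlinear in the latent ($\kappa=0$, $\lambda>0$) | $T^3$ |
| Nonlinear in both ($0<\kappa u\le c\gamma$, $\lambda>0$) | $\min\{T^3,\ T/(\kappa u)\}$ |

On a uniform schedule, the last steps cap each entry at $T^2$.

### 4.3 Stochastic Weights without Feedback

Rule (2) stores past errors, which is costly for weights. The stochastic weights of DD keep $p$ extra bits per weight, encoding an integer $0\le k_i<m=2^p$. The weight's magnitude is rounded up at step $t$ if a uniform integer $n_{i,t}\in\{0,\dots,m-1\}$ is below $k_i$. We change only how these integers are drawn.

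Let $\ell=m^s$, let $S(t)$ be the digit sum of $t$ in base $m$, and set

$$n_{i,t}=\big(S(t\bmod\ell)+V_{i,\lfloor t/\ell\rfloor}\big)\bmod m,\tag{4}$$

where the $V_{i,j}$ are independent and uniform modulo $m$. At each step, the rounded weights have exactly the same distribution as in DD.

**Lemma 2.** *Suppose only weights are rounded, $\delta_i$ is the gap between the two neighbors of weight $i$, and the reference model uses the stored weights with their $p$ extra bits. Then the errors of rule (4) are $(s,\ell^{s+1/2})$-shaped. If $\ell$ divides $T$, then $w_t=0$ in the last $s$ steps.*

Thus, for such $T$, weight rounding does not need short final steps.

## 5 The Limits of Data-Free Rounding

Independent SR cannot reach these rates. Take $F=uN^{-1/2}\sum_i\xi_i$, with every value halfway between two grid points. Assumptions B and C hold with $\kappa=\lambda=0$. As $N\to\infty$, the error tends in law to a centered Gaussian of variance $\frac{u^2}4\sum_t\Delta_t^2\ge\frac{u^2}{4T}$. By Eq. (8) below, $P(|\delta X_T|\ge\gamma u)\ge\frac13e^{-4\gamma^2T}$ for large $N$.

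We now allow arbitrary rules. Fix the format $\{-q_{\max},\dots,q_{\max}\}\subset\mathbb Z$, with $\delta_i=1$ and $q_{\max}\ge1$ independent of $N$. A *data-free rule* is any randomized procedure, defined for every $N$, that chooses representable numbers using:

- the schedule and all parameters;
- the values presented at all sites so far;
- all past network outputs and latents.

It has no other access to $F$. It may be biased, couple different sites, and use unlimited memory.

**Theorem 2.** *Let the schedule satisfy Assumption A, with $T\ge4L^2$ and $\Delta_*\le L\Delta_{T-1}$. Let $1\le\theta\le T^{2s+1}/u^2$. For every data-free rule, there is a denoiser with $d\le2$ and sufficiently many sites, satisfying Assumptions B and C, for which*

$$P\big(\|\delta X_T\|\ge c\,\mathcal E(\theta)\big)\ge e^{-\theta}/5 .$$

*Here $c>0$ depends only on $s$ and $L$.*

Uniform and polynomial schedules satisfy the condition on $\Delta_*$ for a suitable $L$. In this range, Theorems 1 and 2 determine the optimal worst-case error quantiles up to constants.

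The exponent in Corollary 1 is therefore optimal as well. Suppose the schedule is as in Theorem 2, $\gamma u\le c$, $T\ge1/\gamma$, and either $\lambda=0$ or $\lambda\gamma uT\ge1$. Taking $\theta=\max\{1,C\Gamma\}$ shows that no rule can guarantee $P(\|\delta X_T\|\ge\gamma u)<e^{-C(1+\Gamma)}$.

## 6 Conclusion

For smooth denoisers, the correlation between rounding errors at different steps changes the order of the tail exponent. Under our assumptions, four quantities limit what rounding alone can achieve: the smoothness $s$, the last step sizes, the curvature in the rounding errors, and the nonlinearity in the latent. Each contributes one term to Eq. (3), and each term is necessary in the worst case.

## A Analysis of the Rounding Rules

*Proof of Lemma 1.* For $|z|<1$ we have $|\arg(1-z)|<\pi/2$. Hence $\operatorname{Re}(1-z)^{-1/2}\ge(2|1-z|)^{-1/2}$, and

$$|H(z)|\le\exp\big(\eta-\eta(2|1-z|)^{-1/2}\big).$$

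It follows that $M_s=\sup_{|z|<1}|H(z)|/|1-z|^s$ is finite for every $s$, and that $M_0\le e^{\eta/2}$. The derivative $H'=-\frac\eta2(1-z)^{-3/2}H$ extends continuously to the closed disc.

Hardy's inequality (Duren, 1970, Ch. 3) states that $\sum_{n\ge0}\frac{|b_n|}{n+1}\le\frac12\int_{-\pi}^\pi|g(e^{i\omega})|\,d\omega$ for $g=\sum b_nz^n$ in the Hardy space $H^1$. Apply it to $H'$, using $2\omega/\pi\le|1-e^{i\omega}|\le\omega$ on $[0,\pi]$:

$$\sum_{j\ge1}|H_j|\le e^\eta\Big(\frac\pi2\Big)^{3/2}\int_0^\infty\frac\eta2\,\omega^{-3/2}e^{-\eta/\sqrt{2\omega}}\,d\omega=\sqrt2\Big(\frac\pi2\Big)^{3/2}e^\eta<3e^\eta .$$

By induction, every $\tilde a_{i,t}$ lies in the assumed range and $|e_{i,t}|\le1$.

List all roundings in the order in which they are performed. Given the earlier ones, $e_{i,t}$ has mean zero and lies in an interval of length at most $1$. Iterating Hoeffding's lemma shows that $e$ is $\frac12$-sub-Gaussian.

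Identify sequences of length $T$ with power series modulo $z^T$. Then $D$ is multiplication by $1-z$, and Eq. (2) reads $\xi_i=He_i$. So $\xi=D^sw$ with $w_i=(1-z)^{-s}He_i$. By Parseval's identity, the linear map $e\mapsto w$ has norm at most $M_s$, so $w$ is $\frac12M_s$-sub-Gaussian. The case $s=0$ gives the last claim. $\square$

*Proof of Lemma 2.* For an $m$-th root of unity $\zeta\ne1$,

$$\sum_{t<\ell}\zeta^{S(t)}z^t=\prod_{j=0}^{s-1}\sum_{n=0}^{m-1}\zeta^nz^{nm^j},$$

and each factor vanishes at $z=1$. Up to a fixed sign, the error at site $i$ is $\mathbf 1\{n_{i,t}<k_i\}-k_i/m$. As a function of $n_{i,t}$ modulo $m$, it has mean zero, so it is a linear combination of the characters $n\mapsto\zeta^n$ with $\zeta\ne1$.

Therefore, on each block of $\ell$ steps, the generating polynomial of the errors is divisible by $(1-z)^s$. The quotient has degree below $\ell-s$. Take its coefficients, followed by zeros, as the entries of $w_i$ on that block. Then $\xi=D^sw$, and the last $s$ entries of each block vanish. An incomplete final block is obtained by truncation.

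The entries of $w$ are $s$-fold partial sums of errors within one block. They have mean zero and magnitude at most $\ell^s$, so each block has norm at most $\ell^{s+1/2}$. Different blocks and sites are independent, and Hoeffding's lemma finishes the proof. $\square$

## B Convergence of the Shaped Diffusion Process

We use the following result of Hsu et al. (2012). If $w$ is $M$-sub-Gaussian, $A$ is a fixed matrix and $\Sigma=A^\top A$, then with probability at least $1-e^{-\theta}$,

$$\|Aw\|^2\le M^2\Big(\operatorname{tr}\Sigma+2\sqrt{\theta\operatorname{tr}\Sigma^2}+2\theta\|\Sigma\|\Big)\le M^2\big(2\|A\|_F^2+3\theta\|A\|^2\big).\tag{5}$$

Define the linear part of the error by $y_0=0$ and $y_{t+1}=(I+\Delta_tJ_t)y_t+\Delta_tG_t\xi_t$. Then

$$y_t=\sum_{k<t}K_{t,k}\xi_k,\qquad K_{t,k}=\Delta_k\Phi_{t,k+1}G_k,$$

where $\Phi_{t,k}=(I+\Delta_{t-1}J_{t-1})\cdots(I+\Delta_kJ_k)$ and $\Phi_{t,t}=I$. These matrices are deterministic. We set $K_{t,k}=0$ for $k\ge t$, and let $\nabla$ act on $k$.

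**Lemma 3.** *Under Assumptions A and B, $\|\nabla^jK_{t,k}\|_F\le Cuh^{j+1}$ whenever $0\le j\le s$ and $k+j<t\le T$.*

*Proof.* The case $j=0$ follows from $\|\Phi_{t,k}\|\le e^L$. It implies the other cases when $T$ is below any given constant, so we may take $T$ large.

Let $Y_k=(X_k,\tau_k)$. We first establish a discrete chain rule. Suppose $\|\nabla^iY_k\|\le Ch^i$ for $1\le i\le j$, and the derivatives of $\Psi$ up to order $j$ are bounded by $A$ within distance $1$ of $Y_k$. Then

$$\|\nabla^j\Psi(Y_k)\|\le CAh^j.\tag{6}$$

Indeed, the polynomial $\pi(r)=\sum_{i\le j}\binom ri\nabla^iY_k$ interpolates $Y_k,\dots,Y_{k+j}$. On $[0,j]$ it stays within $Ch\le1$ of $Y_k$, and its $i$-th derivative is at most $Ch^i$ for $i\ge1$. Faà di Bruno's formula bounds $(\Psi\circ\pi)^{(j)}$ by $CAh^j$. The $j$-th difference is the integral of $(\Psi\circ\pi)^{(j)}(r_1+\dots+r_j)$ over $[0,1]^j$, which proves Eq. (6).

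We also have the product rule $\nabla^j(ab)_k=\sum_i\binom ji\nabla^ia_k\,\nabla^{j-i}b_{k+i}$. Since $\nabla Y_k=(\Delta_kf(Y_k),h)$, induction with these two rules gives $\|\nabla^jY_k\|\le Ch^j$ for $1\le j\le s$. Eq. (6) then yields

$$\|\nabla^jG_k\|_F\le Cuh^j\quad(j\le s),\qquad\|\nabla^jJ_k\|\le Ch^j\quad(j\le s-1).$$

Next, $\nabla\Phi_{t,k}=-\Delta_k\Phi_{t,k+1}J_k$. A second induction gives $\|\nabla^j\Phi_{t,k}\|\le Ch^j$ for $j\le s$ and $k+j\le t$. The product rule applied to $K_{t,k}$ completes the proof. $\square$

*Proof of Theorem 1.* **The final linear error.** Summation by parts has no boundary terms, because $D$ starts from zero and $K_{T,k}=0$ for $k\ge T$. Applying it $s$ times,

$$y_T=(-1)^s\sum_{k<T}(\nabla^sK_{T,k})\,w_k .$$

By Lemma 3, the coefficients with $k<T-s$ have Frobenius norm at most $Cuh^{s+1}$. The remaining $s$ coefficients involve only the last $s$ step sizes, and have norm at most $2^se^Lu\Delta_*$. They can be dropped if $w$ vanishes on these steps. By Eq. (5), with probability at least $1-e^{-\theta}$,

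$$\|y_T\|\le Cu\,(h^{s+1/2}+\Delta_*)\sqrt\theta .\tag{7}$$

**The intermediate errors.** Define

$$Q=\sum_{t<T}\Delta_t\big(\|B_t\xi_t\|^2+T^2\|y_t\|^2\big).$$

The vector $v=D^{s-1}w$ is $2^{s-1}M$-sub-Gaussian, and $\xi=Dv$. Thus $Q=\|Av\|^2$ for a deterministic matrix $A$. We claim that $\|A\|_F^2\le Cu^2$ and $\|A\|^2\le Cu^2h$.

The first part of $A$ is $\operatorname{diag}(\sqrt{\Delta_t}B_t)\,D$. Since $\|D\|\le2$, its squared Frobenius and operator norms are at most $4u^2$ and $4Lhu^2$.

For the second part, write $y_t=-\sum_{k<t}(\nabla K_{t,k})v_k$. The coefficient of $v_{t-1}$ has Frobenius norm at most $Cuh$, and every other coefficient has norm at most $Cuh^2$. Their squared norms sum to at most $Cu^2h^2$, which gives the Frobenius bound. By Cauchy–Schwarz,

$$T^2\|y_t\|^2\le Cu^2\big(\|v_{t-1}\|^2+h\|v\|^2\big).$$

Multiplying by $\Delta_t\le Lh$ and summing gives the operator bound. By Eq. (5), $Q\le CU^2$ with probability at least $1-e^{-\theta}$.

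**The nonlinear remainder.** Let $r_t=\delta X_t-y_t$. The definitions give the exact identity

$$r_{t+1}=r_t+\Delta_t\big[F(X_t+y_t+r_t,\tau_t,\xi_t)-F(X_t+y_t,\tau_t,\xi_t)\big]+\Delta_tR_t(y_t,\xi_t).$$

The bracket has norm at most $L\|r_t\|$, and $r_0=0$. Hence $\|r_T\|\le e^L\sum_t\Delta_t\|R_t(y_t,\xi_t)\|$.

We bound this sum in two ways. By Assumption C and Cauchy–Schwarz, it is at most $\kappa Q+\lambda(h^2+h)Q$. Also, $R_t$ is $2L$-Lipschitz in $y$, so $\|R_t(y,\xi)\|\le\kappa\|B_t\xi\|^2+2L\|y\|$, and the sum is at most $\kappa Q+2Lh\sqrt Q$. Therefore

$$\|r_T\|\le e^L\big(\kappa Q+2h\min\{\lambda Q,L\sqrt Q\}\big).$$

Substituting $Q\le CU^2$ and adding Eq. (7) proves the theorem. $\square$

*Proof of Corollary 1.* We have

$$\mathcal E(\theta)\le uT^{-s-1/2}\sqrt\theta+u\Delta_*\sqrt\theta+\kappa u^2+\frac{\kappa u^2\theta}T+\mathbf 1_{\lambda>0}\Big(\frac uT+\frac{u\sqrt\theta}{T^{3/2}}\Big).$$

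Take $\theta=c\Gamma$ with $c\le1$. Each of the six terms is at most $\sqrt c\,\gamma u$, so $C\mathcal E(\theta)<\gamma u$ for small $c$. If $\theta\ge1$, apply Theorem 1. Otherwise $3e^{-\theta}>1$ and there is nothing to prove. $\square$

## C Proof of the Lower Bound

For a standard Gaussian $Z$ and $y\ge0$,

$$P(|Z|\le y)\le y,\qquad P(|Z|>y)\ge\tfrac12e^{-y^2}.\tag{8}$$

The second inequality is Cauchy–Schwarz applied to $\frac12=\mathbb E[\mathbf 1_{Z>y}\,e^{yZ-y^2/2}]$.

*Proof of Theorem 2.* It suffices to treat each of the four terms in Eq. (3) separately. We draw the denoiser at random and let $N\to\infty$, with everything else fixed. The assumptions will fail with probability $o(1)$, and the error will be large with probability at least $e^{-\theta}/4-o(1)$. By averaging, some admissible realization then satisfies the theorem.

In our examples the values $a_t\in\mathbb R^N$ do not depend on any rounding, so we reveal all of $a_t$ at the start of step $t$.

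**The smoothness term.** Choose a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and let $C_\psi=\max_{j\le s}\sup|\psi^{(j)}|$. Put

$$\beta=\frac{uT^{-s}}{2C_\psi},\qquad\varepsilon=\beta\sqrt{\frac\theta{8T}}\le1 .$$

Let all values equal $\frac12$. With independent standard Gaussian vectors $g_t\in\mathbb R^N$ and a uniformly random sign, take

$$F_\pm(x,\tau,\xi)=\pm\varepsilon+G(\tau)\xi,\qquad G(\tau)=\frac\beta{\sqrt N}\sum_{t<T}\psi(T\tau-t)\,g_t^\top .$$

Here $R_t=0$. The bumps have disjoint supports, so Assumption B holds when all $\|g_t\|\le2\sqrt N$, an event of probability $1-o(1)$.

Every rule has $\|\xi_t\|^2\ge N/4$. Given the rule's randomness and the past outputs, the next output is therefore Gaussian, with mean $\pm\varepsilon$ and a variance of at least $\beta^2/4$ that does not depend on the sign. By the chain rule, the two laws $P_\pm$ of the output sequence satisfy

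$$\mathrm{KL}(P_+\|P_-)\le8T\varepsilon^2/\beta^2=\theta .$$

The inequality of Bretagnolle & Huber (1979) states that $P_+(E)+P_-(E^c)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ for every event $E$. Take $E=\{X_T^q\le X_0\}$. Since $X_T=X_0\pm\varepsilon$, we obtain $P(|\delta X_T|\ge\varepsilon)\ge e^{-\theta}/4$.

**A denoiser for the other terms.** Draw the $a_t$ independently and uniformly from $\{0,\frac12\}^N$. Draw an independent standard Gaussian $g\in\mathbb R^N$, and set $b=ug/(2\sqrt N)$. Start from $X_0=0\in\mathbb R^2$, and take

$$F(x,\tau,\xi)=\big(z,\ \kappa z^2+|x_1|\min\{\lambda|z|,1\}\big),\qquad z=\langle b,\xi\rangle .\tag{9}$$

Then $f=0$ and $X_t=0$. Assumptions B and C hold with $G\xi=(z,0)$ and $B_t=b^\top$ whenever $\|b\|\le u$, which has probability $1-o(1)$.

Let $W_t=\operatorname{span}(\xi_0,\dots,\xi_{t-1})$. We claim that, with probability $1-o(1)$,

$$\operatorname{dist}(\xi_t,W_t)\ge\sqrt N/16\quad\text{for all }t<T.\tag{10}$$

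The projection of $\xi_t$ onto $W_t$ lies in the ball of radius $(q_{\max}+1)\sqrt N$ in $W_t$. This ball has a $\sqrt N/16$-net with at most $(32q_{\max}+33)^T$ points, which can be chosen before $a_t$ is drawn.

Fix a net point $v$. The events $\operatorname{dist}(v_i+a_{i,t},\mathbb Z)\ge\frac14$ are independent, and each has probability at least $\frac12$. By Hoeffding's inequality, at least $N/4$ of them occur, except with probability $e^{-N/8}$. In that case $\|\xi_t-v\|\ge\sqrt N/8$, whichever integer vector $q_t$ is chosen. A union bound and the triangle inequality give Eq. (10).

The rule sees $g$ only through $z_k=\langle b,\xi_k\rangle$ for $k<t$. Condition on these numbers, on $a_0,\dots,a_t$, and on the rule's randomness. The projection of $g$ onto $W_t$ is then known, and its projection onto $W_t^\perp$ is standard Gaussian. This follows by conditioning on one linear measurement at a time. So, as long as the distance bound holds, $z_t$ is conditionally Gaussian with standard deviation at least $\varsigma=u/32$.

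From the first step at which that bound fails, replace the $z_t$ by independent $\mathcal N(0,\varsigma^2)$ variables. This changes probabilities by $o(1)$, so we may assume the deviation bound at every step. Among sets of a given length, a centered interval has the largest Gaussian mass. Hence, for any two intervals of length $2\mu$ determined by the past,

$$P(z_t\text{ avoids both intervals}\mid\text{past})\ge P(|Z|>2\mu/\varsigma).\tag{11}$$

Write $\chi_t=\sum_{k<t}\Delta_kz_k$ for the first coordinate of $\delta X_t$.

**The last-step term.** We have $|\chi_T|\ge\Delta_{T-1}\mu$ whenever $z_{T-1}$ avoids a certain interval of length $2\mu$. For $\mu=\varsigma\sqrt\theta/2$, Eqs. (8) and (11) show that this has probability at least $\frac12e^{-\theta}$. Since $\Delta_{T-1}\ge\Delta_*/L$, this gives the second term.

**The nonlinear terms.** Call step $t$ *good* if $|z_t|\ge\mu$ and $|\chi_{t+1}|\ge\Delta_t\mu$. This asks $z_t$ to avoid two intervals of length $2\mu$. Now take $\mu=U/1024$, so that $2\mu/\varsigma=\sqrt{1+\theta/T}/16$.

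Every increment of the second coordinate in Eq. (9) is nonnegative. If steps $t-1$ and $t$ are both good, the increment at step $t$ is at least

$$\omega_t=\Delta_t\kappa\mu^2+\Delta_t\Delta_{t-1}\min\{\lambda\mu^2,\mu\}.$$

We claim that $\|\delta X_T\|\ge\frac12\sum_{t=1}^{T-1}\omega_t$ with probability at least $e^{-\theta}$.

- If $\theta\le T$, each step fails to be good with probability at most $\frac18$. The pairs that fail carry at most a quarter of the total weight in expectation. By Markov's inequality, they carry at most half of it with probability at least $\frac12\ge e^{-\theta}$.
- If $\theta>T$, each step is conditionally good with probability at least $\frac12e^{-(1+\theta/T)/256}\ge e^{-\theta/T}$. So all steps are good with probability at least $e^{-\theta}$.

Finally, $\sum_t\Delta_t^2\ge h$. Together with Assumption A and $T\ge4L^2$, this gives

$$\sum_{t\ge1}\Delta_t\ge\frac12,\qquad\sum_{t\ge1}\Delta_t\Delta_{t-1}\ge h-L^2h^2-Lh^2\ge\frac h2 .\tag{12}$$

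Thus $\sum_t\omega_t\ge c\big(\kappa U^2+h\min\{\lambda U^2,U\}\big)$, which gives the last two terms. $\square$

**Remark.** The $T^3$ barrier does not depend on the corners in Eq. (9). Replace its second coordinate by $\varphi(x_1)=\sqrt{1+x_1^2}-1$. This denoiser is analytic, its noise is additive, and it satisfies Assumptions B and C with $\kappa=0$, $\lambda=\frac12$ and $L$ depending only on $s$.

Fix $\varepsilon>0$ and take $\mu=2T\varphi^{-1}(\varepsilon)$, using the positive inverse. If all steps are good, Jensen's inequality and Eq. (12) give

$$\sum_t\Delta_t\varphi(\chi_t)\ge\varphi\Big(\sum_t\Delta_t|\chi_t|\Big)\ge\varphi(\mu h/2)=\varepsilon .$$

This event has probability at least $2^{-T}e^{-4T\mu^2/\varsigma^2}-o(1)$. So for every rule, some such denoiser has $P(\|\delta X_T\|\ge\varepsilon)\ge e^{-C'T^3}$, where $C'$ depends only on $\varepsilon$ and $u$.

## D Limitations

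The improvement over Eq. (1) requires a different rounding rule, and smoothness assumptions that Lemma 1 of DD does not impose. It does not cover samplers that inject fresh noise. We have not measured $u$, $\kappa$, $\lambda$ or $\gamma$ on a trained model, and our constants are not optimized, so we make no claim about a particular step count.

Rule (2) stores all past errors. If $s$ is known, the same argument applies to $H(z)=(1-z)^s$, which needs $s$ stored numbers per site and a headroom of $(2^s-1)\delta_i$. Rule (4) stores no errors, but its block length $2^{ps}$ grows quickly.

Theorem 2 is a worst-case statement over networks with arbitrarily many sites. Its last three terms are proved using values that change between steps, as activations do. It does not restrict calibrated methods or methods that modify the sampler.
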